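# THE $\mathcal U$-JACOBIAN OF A MONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaréchal, Oustry and Sagastizábal related the $\mathcal U$-Hessian of a convex function to the Hessian of its Moreau–Yosida regularization. They assumed that one of the two exists and, in one direction, a growth condition. We extend this relation to an arbitrary maximal monotone operator $T$ on $\mathbb R^n$. For $g\in\operatorname{ri}T(\bar p)$, the growth condition is replaced by a rank condition which is necessary and sufficient. We then prove that, for Lebesgue-almost every $x$ and $\bar p=(I+T)^{-1}x$, the resolvent is differentiable at $\bar p+g$ for *every* $g\in\operatorname{ri}T(\bar p)$. The corresponding derivative of $T$ acts on a fixed subspace and is affine in $g$, and its skew-symmetric part does not depend on $g$. At $\mathcal H^d$-almost every point where $\dim\mathcal U=d$, this subspace is $\mathcal U$, and the valleys attached to all these $g$ agree to second order.

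## 1. Introduction

We study how a monotone operator can be differentiated at a point where it is multivalued. For subdifferentials, this is the second-order analysis of convex functions; see [9], [16], [17], [18].

Our starting point is Theorem 5.3 of Lemaréchal, Oustry and Sagastizábal [9]. Let $f$ be finite and convex, let $F$ be its Moreau–Yosida regularization, and take $\bar g\in\operatorname{ri}\partial f(\bar p)$. That theorem links the $\mathcal U$-Hessian $H$ of $f$ with the restriction $F_{\mathcal U}$ of $F$ to $\bar p+\bar g+\mathcal U$:
$$I-\nabla^2F_{\mathcal U}(0)=(I+H)^{-1}.\tag{1.1}$$
If $H$ exists, so does $\nabla^2F_{\mathcal U}(0)$. The converse is proved under an upper quadratic growth condition. This leaves three questions.

- Is a function needed at all? Saddle problems and variational inequalities lead to monotone operators without a potential.
- When do the derivatives in (1.1) exist?
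- How does $H$ vary with $\bar g$? Consider a variational inequality with a smooth map $\Psi$ and smooth, independent active constraints $c_i$. There the relevant matrix is $\mathrm J\Psi+\sum_i\lambda_i\nabla^2c_i$, reduced to $\mathcal U$. The multiplier enters affinely, and only through symmetric matrices.

The known answers are of two kinds. The first assumes a smooth substructure [10], [12], [13], [14], also available for operators [11], or obtains it generically from semialgebraicity [4].

The second uses measure theory. By the work of Mignot [15] and Rockafellar [17] (see also [1]), the graph of a maximal monotone operator has a tangent space almost everywhere. This does not compare different $\bar g$ above the same $\bar p$. The closest result known to us that does is Santilli's, for closed sets [19, Theorem 1.3]. It expresses curvature as a linear function of the normal, for almost every normal above almost every point of a second-order rectifiable subset. He also shows that such a description can miss a Cantor-type part of the normal bundle of positive measure.

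Here we answer the three questions for arbitrary maximal monotone operators, the last two outside a negligible set. After some preliminaries in §2, we define the $\mathcal U$-Jacobian in §3 and prove the exact form of (1.1). In §4 we construct coverings adapted to a monotone map. They lead in §5 to our main results, Theorems 5.5 and 5.6: the affine and symmetric dependence seen above holds on almost every fibre of the resolvent. No smoothness or potential is assumed, and every relative interior point of the fibre is covered. Theorem 5.5 includes the Cantor-type part. The examples in §6 mark the limits of these statements.

We write $\mathbb B$ for the closed unit ball, $|E|$ for Lebesgue measure, $\mathcal H^d$ for Hausdorff measure, $\mathrm J$ for a Jacobian, and $Y^s$ for the symmetric part of a matrix $Y$. The projection of $x$ onto a subspace $\mathcal S$ is $x_{\mathcal S}=P_{\mathcal S}x$. Standard facts on monotone operators are taken from [18, Chapter 12], and those on Lipschitz maps from [5]. Our standing assumption is:
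$$T:\mathbb R^n\rightrightarrows\mathbb R^n\text{ is maximal monotone, and }R:=(I+T)^{-1}.\tag{1.2}$$
Then $R$ is single-valued and defined everywhere, and
$$\|R(x)-R(x')\|^2\le\langle R(x)-R(x'),x-x'\rangle.\tag{1.3}$$
The Yosida regularization $I-R$ equals $\nabla F$ when $T=\partial f$.

## 2. The fibres of the resolvent

**Definition 2.1.** Let $T(p)\ne\emptyset$. As in [9], $\mathcal V$ is the subspace parallel to the affine hull of $T(p)$, and $\mathcal U:=\mathcal V^\perp$. The *fibre* of $p$ is the closed convex set $C(p):=R^{-1}(p)=p+T(p)$. The *ridge* $\Sigma_d$ consists of those $p$ for which $\dim\mathcal U=d$. □

Suppose that $Y=\mathrm JR(x)$ exists. By (1.3), $\|2Y-I\|\le1$. The same then holds for $Y^T$, so
$$Y^TY\preceq Y^s,\qquad YY^T\preceq Y^s.\tag{2.1}$$
Hence $Y$, $Y^T$ and $Y^s$ have the same kernel, and its orthogonal complement is the range $\mathcal S$ of $Y$. Consequently
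$$Y=(I+H)^{-1}P_{\mathcal S}\tag{2.2}$$
for a unique monotone linear operator $H$ on $\mathcal S$.

The next inequality compares two points of one fibre.

**Lemma 2.2.** *Let $x,x'\in C(\bar p)$ and $\varepsilon>0$ be such that $x+(x-x')/\varepsilon$ and $x'+(x'-x)/\varepsilon$ lie in $C(\bar p)$. For $h,h'\in\mathbb R^n$, set $a:=R(x+h)-\bar p$ and $a':=R(x'+h')-\bar p$. Then*
$$\|a-a'\|^2\le\langle a-a',h-h'\rangle+\varepsilon\langle a,h\rangle+\varepsilon\langle a',h'\rangle.\tag{2.3}$$

*Proof.* Monotonicity of $R$ between $x+h$ and $x+(x-x')/\varepsilon$ gives $\langle a,x-x'\rangle\le\varepsilon\langle a,h\rangle$. Likewise, $\langle a',x'-x\rangle\le\varepsilon\langle a',h'\rangle$. Insert these bounds in (1.3), written for $x+h$ and $x'+h'$. □

**Proposition 2.3.** *Let $D$ be the set of points of $\operatorname{ri}C(\bar p)$ where $R$ is differentiable.*

(i) *$D$ is closed in $\operatorname{ri}C(\bar p)$, and $\mathrm JR$ is continuous on $D$.*

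(ii) *The range of $\mathrm JR$ is constant on $D$ and is contained in $\mathcal U$.*

(iii) *Let $\mathcal L$ be a complement of $\mathcal V$ and $x\in\operatorname{ri}C(\bar p)$. If the restriction of $R$ to $x+\mathcal L$ is differentiable at $x$, then $x\in D$.*

*Proof.* Lemma 2.2 applies, with some $\varepsilon$, to any two points of $\operatorname{ri}C(\bar p)$. For fixed $x$ and $x'\to x$, we can take $\varepsilon=O(\|x'-x\|)$. With $h'=h$, we obtain
$$\|R(x'+h)-R(x+h)\|\le O(\|x'-x\|^{1/2})\,\|h\|\quad\text{for all }h.\tag{2.4}$$
Taking $h\in\mathcal L$ proves (iii). If $D\ni x_j\to x$, then (2.4) shows that any cluster point of the bounded sequence $\mathrm JR(x_j)$ is a derivative of $R$ at $x$. This proves (i).

For (ii), let $Y,Y'$ be the Jacobians at $x,x'\in D$, and let $Yh=0$. Linearizing (2.3) gives $\langle Y'h',h\rangle\le(1+\varepsilon)\langle Y'h',h'\rangle$ for all $h'$. Since $h$ can be replaced by any multiple, $Y'^Th=0$. Exchanging $x$ and $x'$, we see that the kernels coincide. They contain $\mathcal V$ because $R$ is constant on the fibre. □

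## 3. The $\mathcal U$-Jacobian

Without a potential there is no $\mathcal U$-Lagrangian. However, the formula for its subdifferential [9, Theorem 3.3] still makes sense.

**Definition 3.1.** For $g\in T(\bar p)$ and $u\in\mathcal U$, set
$$W_g(u):=\{v\in\mathcal V:\ T(\bar p+u+v)\cap(g+\mathcal U)\neq\emptyset\},$$
$$\Lambda_g(u):=\{s\in\mathcal U:\ g+s\in T(\bar p+u+v)\text{ for some }v\in\mathcal V\}.$$
We call $W_g$ the *valley* attached to $g$. A linear operator $H(g)$ on $\mathcal U$ is the *$\mathcal U$-Jacobian* of $T$ at $\bar p$ for $g$ if, as $u\to0$,
$$\emptyset\ne\Lambda_g(u)\subset H(g)u+o(\|u\|)\mathbb B.\qquad\square\tag{3.1}$$

The operator $\Lambda_g$ is monotone, hence so is $H(g)$. The following result adapts the correspondence between derivatives of an operator and of its resolvent, found in [15], [17].

**Theorem 3.2.** *Let $g\in T(\bar p)$ and $\bar x:=\bar p+g$. Assume that $g\in\operatorname{ri}T(\bar p)$, or that*
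$$W_g(u)\text{ contains a point }w(u)=o(\|u\|)\text{ for all small }u\in\mathcal U.\tag{3.2}$$
*Then the following statements are equivalent.*

(i) *The $\mathcal U$-Jacobian $H(g)$ exists.*

(ii) *The map $R_{\mathcal U}:\mathcal U\ni\sigma\mapsto R(\bar x+\sigma)_{\mathcal U}$ has an invertible Jacobian $Y$ at $0$.*

*In that case $Y=(I+H(g))^{-1}$. When $g\in\operatorname{ri}T(\bar p)$, they are also equivalent to*

(iii) *$R$ is differentiable at $\bar x$, and $\mathrm JR(\bar x)$ has rank $\dim\mathcal U$,*

*and then $\mathrm JR(\bar x)=(I+H(g))^{-1}P_{\mathcal U}$.*

*Proof.* Translate so that $\bar p=g=0$. Assume (3.2) first, and choose $s(u)\in T(u+w(u))\cap\mathcal U$. Since $R$ is nonexpansive,
$$R(u+s(u))=u+o(\|u\|).\tag{3.3}$$
Under (i), this gives $R((I+H)u)=u+o(\|u\|)$, which proves (ii) and the formula.

Conversely, assume (ii). The map $R_{\mathcal U}$ satisfies (1.3), so $Y^s\succ0$. Monotonicity along rays yields $\|R_{\mathcal U}(\sigma)\|\ge c\min(\|\sigma\|,\delta)$ for some $c,\delta>0$. By (3.3), $u+s(u)=O(\|u\|)$. Therefore $s(u)=Hu+o(\|u\|)$, where $H:=Y^{-1}-I$. For any other $s'\in\Lambda_0(u)$, any unit $e\in\mathcal U$ and small $\tau>0$, comparison with $s(u+\tau e)$ gives
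$$\langle s'-Hu,e\rangle\le\tau\|H\|+o(\|u\|+\tau).$$
Taking $\tau$ small relative to $\|u\|$ (or $\tau\downarrow0$ if $u=0$) proves (3.1).

Now let $0\in\operatorname{ri}T(0)$, say $\varrho\mathbb B\cap\mathcal V\subset T(0)$. Monotonicity gives
$$\varrho\|p_{\mathcal V}\|\le\langle g',p\rangle\le\|p+g'\|^2\quad\text{whenever }g'\in T(p).\tag{3.4}$$
Thus (i) implies (3.2). So does (ii). Indeed, by (3.4) and for small $u$, the continuous map
$$(\sigma,v)\mapsto\big(\sigma-Y^{-1}(R(\sigma+v)_{\mathcal U}-u),\ R(\sigma+v)_{\mathcal V}\big)$$
sends $\{\|\sigma\|\le2\|Y^{-1}\|\|u\|,\ \|v\|\le\|u\|^{3/2}\}\subset\mathcal U\times\mathcal V$ into itself. A Brouwer fixed point satisfies $R(\sigma+v)=u+v$, so $v\in W_0(u)$. Hence (i) and (ii) are again equivalent.

Finally, $R(x)_{\mathcal V}=O(\|x\|^2)$ by (3.4). The equivalence with (iii) therefore follows from Proposition 2.3(ii) and (iii). □

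*Remark 3.3.* For $T=\partial f$ with $f$ finite, (3.2) is the hypothesis of [9, Theorem 5.3], and $H(g)$ is the $\mathcal U$-Hessian. The growth condition used there is
$$f(\bar p+h)\le f(\bar p)+f'(\bar p;h)+\tfrac C2\|h\|^2\quad\text{for small }h.$$
It gives $\nabla^2F_{\mathcal U}(0)\preceq\frac C{1+C}I$, hence the invertibility in (ii). Both implications of that theorem are thus recovered. The growth condition is not necessary, as $f(u,v)=u^2+|v|+|v|^{3/2}$ shows. □

## 4. Cells adapted to a monotone map

Where the Jacobian degenerates, Euclidean balls are too crude for comparing nearby fibres. We replace them by ellipsoids modelled on the Macbeath regions of convex geometry [6]. The convex body is replaced by the enlargement [2] of a monotone graph, described through Fitzpatrick's function [7].

In this section, $A:\mathbb R^d\to\mathbb R^d$ satisfies (1.3) and $A-I$ is bounded. Thus $A$ is proper and onto, and $\mu(Z):=|A^{-1}(Z)|$ is a Radon measure. All constants depend on $d$ only. For $\zeta=(z,y)\in\mathbb R^d\times\mathbb R^d$, set
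$$\Gamma:=\{(A(y),y):y\in\mathbb R^d\},\qquad q(\zeta):=\langle z,y\rangle,\qquad\Phi(\zeta):=\sup_{\zeta'\in\Gamma}\,[-q(\zeta-\zeta')].$$
Then $\Phi\ge0$, $\Phi=0$ on $\Gamma$, and $\Phi+q$ is convex. Evaluation at a midpoint gives the known inequality
$$q(\zeta-\zeta')\ge-2\Phi(\zeta)-2\Phi(\zeta').\tag{4.1}$$

A *frame* of size $t>0$ at $(z_*,y_*)\in\Gamma$ consists of an invertible matrix $G$ and a skew-symmetric matrix $K$. It defines coordinates $(\xi,\eta)$ by
$$z=z_*+tG\xi,\qquad y=y_*+tG^{-T}(K\xi+\eta).\tag{4.2}$$
In these coordinates, $q(\zeta-\zeta')=t^2\langle\xi-\xi',\eta-\eta'\rangle$. We also set
$$M:=G^{-T}(I+K),\qquad V:=t^d|\det M|.$$
No bound on $K$ will be available, but $(I+K)^{-1}$ and $(I+K)^{-1}K$ always have norm at most $1$.

**Lemma 4.1.** *There is $c\ge1$ with the following property. At each point of $\Gamma$ and for each $t>0$, there are a frame and a vector $\eta_0$, with $\|G\|\le c$ and $\|\eta_0\|\le c$, such that*
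$$\Phi\le ct^2\quad\text{on the box }\{\|\xi\|\le1,\ \|\eta-\eta_0\|\le1\}.$$
*In this frame,*
$$\Phi\le ct^2\ \text{ and }\ \|\xi\|\le\tfrac12\quad\Longrightarrow\quad\|\eta\|\le9c.\tag{4.3}$$

*Proof.* Move the point to the origin, so that $q(z,y)\ge\|z\|^2$ on $\Gamma$. The convex function
$$\psi(y):=\Phi(0,y)=\sup_{\zeta'\in\Gamma}\{\langle z',y\rangle-q(\zeta')\}$$
satisfies $0\le\psi(y)\le\|y\|^2/4$. For $h>0$, the set $D:=\{\psi\le h\}$ therefore contains $2\sqrt h\,\mathbb B$. It is bounded because $A$ is onto.

By John's ellipsoid theorem, there are coordinates $z=\sqrt h\,G\xi$, $y=\sqrt h\,G^{-T}\eta$ in which $\eta_1+\mathbb B\subset D\subset\eta_1+d\mathbb B$. Then $\|\eta_1\|\le d$, $D\subset2d\mathbb B$ and $\|G\|\le d$. We work in these coordinates, and divide $q$, $\Phi$ and $\psi$ by $h$.

With $\delta:=1/(2d)$, convexity gives $\psi(\eta)\ge\delta\|\eta\|-1$. Hence $\psi^*\le1$ on $\delta\mathbb B$. Now $\psi$ is the conjugate of the finite convex function
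$$\xi\mapsto\inf\Big\{\sum\lambda_lq(\zeta_l):\ \zeta_l\in\Gamma,\ \lambda_l\ge0,\ \sum\lambda_l=1,\ \sum\lambda_l\xi_l=\xi\Big\},$$
which therefore equals $\psi^*$. So, for each basis vector $e_i$, there are barycentres $\zeta_i^\pm=(\pm\delta e_i,\eta_i^\pm)$ of points of $\Gamma$ over which the mean of $q$ is at most $2$. They satisfy $\Phi+q\le2$.

Averaging the monotonicity inequality shows that $\langle\xi,\eta'\rangle+\langle\xi',\eta\rangle\le4$ for any two of these barycentres, distinct or not. For fixed $i,j$, the four numbers obtained from $\zeta_i^\pm$ and $\zeta_j^\pm$ sum to zero, so each lies in $[-12,4]$. Thus
$$(\eta_j^+)_i+(\eta_i^+)_j=O(1),\qquad(\eta_i^-)_j-(\eta_j^+)_i=O(1).$$
Let $K$ be the skew-symmetric part of the matrix with columns $\eta_i^+/\delta$. Then $\eta_i^\pm=\pm\delta Ke_i+O(1)$.

Replace $\eta$ by $\eta-K\xi$, which changes neither $q$ nor $D$. The convex set $\{\Phi+q\le2\}$ now contains $\{0\}\times(\eta_1+\mathbb B)$ and points $(\pm\delta e_i,O(1))$. It therefore contains $\rho\mathbb B\times(\eta_1+\rho\mathbb B)$ for some $\rho=\rho(d)>0$, and $\Phi=O(1)$ there. Choosing $h=t^2/\rho^2$ and rescaling by $\rho$ gives the box.

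For (4.3), use (4.1) against the points $(\xi',\eta_0)$ with $\|\xi'-\xi\|\le\frac12$. This gives $\|\eta-\eta_0\|\le8c$. □

**Lemma 4.2.** *There are $\kappa\in(0,\frac18]$ and $C>0$ with the following property. Let $Z\subset\mathbb R^d$ be compact and $t>0$. There are finitely many frames as in Lemma 4.1, at points $(z_j,y_j)$ with $z_j\in Z$, such that:*

(i) *the ellipsoids $Q_j':=z_j+\frac\kappa2tG_j\mathbb B$ cover $Z$;*

(ii) *no point lies in more than $C$ of the cells $Q_j:=z_j+\kappa tG_j\mathbb B$;*

(iii) *$\sum_jV_j\le C\,\mu(Z+Ct\mathbb B)$.*

*Proof.* Choose a frame above each $z\in\mathbb R^d$, and set $\|\cdot\|_z:=\|G^{-1}\cdot\|/t$. Let $L:=9c$ and $\kappa:=1/(2L)$.

Suppose that $\|z'-z\|_z\le\frac12$. Apply (4.3), in the frame of $z$, to the section $\{\xi'=0\}$ of the box of $z'$. This gives $\|G^TG'^{-T}\|\le L$, that is, $\|\cdot\|_{z'}\le L\|\cdot\|_z$. If $\|z'-z\|_z\le\kappa$, we can then exchange $z$ and $z'$, so the two norms are $L$-equivalent.

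The norms thus vary slowly, and the usual covering argument applies [8, §1.4]. Set $r:=\kappa/(4L^2)$. Take a maximal family of points $z_j\in Z$ whose balls $\{\|\cdot-z_j\|_{z_j}\le r\}$ are disjoint. It is finite by compactness. For $z\in Z$, the corresponding ball meets one of these, so $\|z-z_j\|_{z_j}\le r+L^2r\le\kappa/2$. This is (i). The centres of the cells containing a given $z$ are within $L\kappa$ of $z$ and are $r/L$-separated, both for $\|\cdot\|_z$. A volume comparison gives (ii).

For (iii), consider the ellipsoids
$$\mathcal E_j:=\{y_j+tG_j^{-T}(K_j\xi+\eta_{0,j}+\xi):\ \|\xi\|\le r/2\},$$
whose volumes are a fixed multiple of $V_j$. Fix $y$. Whenever $y\in\mathcal E_j$, with parameter $\xi$, set $\tilde z_j:=z_j+tG_j\xi$. The points $(\tilde z_j,\,y+tG_j^{-T}\beta)$ with $\|\beta\|\le\frac12$ lie in the $j$th box. By (4.1),
$$\Phi(z',y)\le ct^2\quad\Longrightarrow\quad\|z'-\tilde z_j\|_{z_j}\le8c.$$

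First take $z'=A(y)$. This shows that $\mathcal E_j\subset A^{-1}(Z+Ct\mathbb B)$.

Next take $z'=\tilde z_i$, where also $y\in\mathcal E_i$. For the norm $\max\{\|\cdot\|_{z_j}:y\in\mathcal E_j\}$, the points $\tilde z_j$ have mutual distances at most $16c$. By disjointness of the balls, these distances are at least $r/2$. So the number of $\mathcal E_j$ containing $y$ is bounded in terms of $d$, and (iii) follows. □

## 5. Differentiability along whole fibres

**5.1. Slices.** In §§5.1–5.2 we assume that $T$ has bounded range, so that $R-I$ is bounded.

A *chart* consists of an integer $0<d<n$, a splitting $\mathbb R^n=\mathbb R^d\times\mathbb R^{n-d}$ of the coordinates, and an open ball $\Delta\subset\mathbb R^{n-d}$ with rational centre and radius. There are countably many charts. Write $x=(y,b)$ and $\pi x:=b$, and let $z$ be the first block of $p$.

Let $E$ be the set of $p\in\Sigma_d$ such that $\pi C(p)$ contains the closed ball concentric with $\Delta$ and three times as large. It is a Borel set, since $\{p:\dim C(p)\ge k\}$ is an $F_\sigma$ for every $k$. For $p\in E$, the affine hull of $C(p)$ consists of points
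$$x_b(p)=(y_b(p),b),\qquad b\in\mathbb R^{n-d},$$
where $y_b(p)$ is affine in $b$ and continuous in $p$.

For $p,p'\in E$ and $b,b'\in\Delta$, monotonicity gives
$$\langle b'-b,\pi(p-p')\rangle\le\langle y_b(p)-y_{b'}(p'),z-z'\rangle.$$
Hence, as in [1], $p\in E$ is a locally Lipschitz function of $z$. We use this to identify $E$ with a Borel subset of $\mathbb R^d$.

Let $R_b(y)$ be the first block of $R(y,b)$. Each $R_b$ satisfies the assumptions of §4, and we call $\mu_b$ its measure. By (1.3), the first block of $R(y,b)$ determines the second when $b$ is fixed. Therefore
$$R_b^{-1}(z)=\{y_b(z)\}\qquad\text{for }z\in E,\ b\in\Delta.\tag{5.1}$$

A cell built in one slice also controls the other slices.

**Lemma 5.1.** *Let $b,b'\in\Delta$. Let $Q$ be a cell for $R_b$ as in Lemma 4.2, with centre $z_*\in E$. Set $Y:=\mathrm JR_{b'}(y)$ and*
$$\theta(y):=t^{-1}M^{-1}(y-y_{b'}(z_*)),\qquad\Omega(y):=\det(I+M^TY^sM).$$
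*Then, with $C$ depending on $d$ only,*
$$\|\theta\|\le C\ \text{ on }R_{b'}^{-1}(Q),\qquad\mu_{b'}(Q)\le\int_{R_{b'}^{-1}(Q)}\Omega\,dy\le CV.\tag{5.2}$$
*Moreover, for unit vectors $e,e'$,*
$$\|M^TYe\|^2\le\Omega,\qquad\|M^TYe\wedge M^TYe'\|^2\le\Omega,\qquad\langle Ye,e\rangle\le\Omega\,\|M^{-1}e\|^2.\tag{5.3}$$

*Proof.* Give $(R_{b'}(y),y)$ the coordinates $(\xi',\eta')$ of (4.2), with $y_*$ replaced by $y_{b'}(z_*)$. Lemma 2.2 applies to $x_b(z_*)$ and $x_{b'}(z_*)$ with $\varepsilon=1$. For any point $(\xi,\eta)$ of the graph of $R_b$, it yields
$$\langle\eta',\xi-2\xi'\rangle\le\langle\eta,2\xi-\xi'\rangle.$$
When $\|\xi'\|\le\kappa$, we can take for $\xi-2\xi'$ any vector of norm $\frac14$, since $R_b$ is onto. By (4.3), $\eta'$ is then bounded. So is $\theta=(I+K)^{-1}(K\xi'+\eta')$.

Next consider the Lipschitz map $\theta\mapsto\xi'+\eta'=(I-K)\xi'+(I+K)\theta$. It is injective by monotonicity, and it is bounded where $\|\xi'\|\le\kappa$. Its Jacobian is $I+K+M^TYM$. Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant, so this Jacobian has determinant at least $\Omega\ge1$. Since $dy=V\,d\theta$, the area formula gives (5.2).

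By (2.1), applied to $R_{b'}$, the singular values $s_l$ of $M^TY$ satisfy $\prod_l(1+s_l^2)\le\Omega$. Also $M^TY^sM\preceq\Omega I$. These two facts give (5.3). □

A first consequence concerns null sets. For gradients it is related to the disintegration theorem of Caravenna and Daneri [3].

**Proposition 5.2.** *Let $N\subset E$ be a Borel set with $\mu_b(N)=0$ for one $b\in\Delta$. Then $\mu_{b'}(N)=0$ for all $b'\in\Delta$, and $|R^{-1}(N)|=0$.*

*Proof.* Let $Z\subset N$ be compact, and cover it by Lemma 4.2 for $R_b$. By (5.2),
$$y_{b'}(Z\cap Q_j)\subset y_{b'}(z_j)+CtM_j\mathbb B\qquad\text{for }b'\in\Delta.$$
Since $y_{b'}$ is affine in $b'$, this holds for every $b'\in\mathbb R^{n-d}$, with $C$ depending also on $b'$ and $\Delta$. Lemma 4.2(iii) gives $|y_{b'}(Z)|\le C'\mu_b(Z+C't\mathbb B)$, which tends to $0$ with $t$.

Every compact subset of $\{y:R(y,b')\in N\}$ lies in such a set $y_{b'}(Z)$. Hence all slices of $R^{-1}(N)$ are null. We conclude by (5.1) and Fubini's theorem. □

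**5.2. Comparing three slices.** We now come to the main step.

**Proposition 5.3.** *Let $b_0,b_2\in\Delta$ and $b_1:=(b_0+b_2)/2$. For $\mu_{b_1}$-almost every $p\in E$, the map $R$ is differentiable at the three points $x_{b_i}(p)$, and the operators $H_i$ given by (2.2) satisfy*
$$H_0-2H_1+H_2=0,\qquad H_2-H_0\text{ is symmetric}.$$

*Proof.* We replace the subscript $b_i$ by $i$.

*(a) Reduction.* By Proposition 5.2, the three measures $\mu_i$ are equivalent on $E$. Write $\mu_1=\lambda_i\mu_i$ there. Rademacher's theorem in each slice and Proposition 2.3(iii) give the differentiability almost everywhere. By Proposition 2.3(ii), the three Jacobians have a common range $\mathcal S\subset\mathcal U$.

Fix two basis vectors of $\mathbb R^n$. Let $s,s'$ be their projections onto $\mathcal S$, and let $X,X'$ be the first blocks of $s,s'$. Define $e_i\in\mathbb R^d$ by
$$(e_i,0)\in s+H_is+\mathcal V,$$
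and define $e_i'$ from $s'$ in the same way. All these are Borel functions of $z$. With $Y_i:=\mathrm JR_i(y_i(z))$, we have
$$\mathrm JR(x_i)(e_i,0)=s,\qquad Y_ie_i=X,\tag{5.4}$$
and likewise with primes. Set
$$\tilde e:=e_0-2e_1+e_2,\qquad\omega_i:=\langle e_i,X'\rangle-\langle e_i',X\rangle=\langle(H_i-H_i^T)s,s'\rangle.$$
For $\tilde s:=(H_0-2H_1+H_2)s\in\mathcal S$, we have $\langle Y_1\tilde e,\tilde e\rangle=\langle\mathrm JR(x_1)\tilde s,\tilde s\rangle$. This is positive unless $\tilde s=0$. It therefore suffices to prove that
$$\mathcal D:=\langle Y_1\tilde e,\tilde e\rangle+|\omega_2-\omega_0|$$
vanishes $\mu_1$-almost everywhere on $E$.

Suppose not. By Lusin's theorem, there is a compact $Z\subset E$ with $\mu_1(Z)>0$, on which $Y_i,e_i,e_i',\lambda_i$ are continuous and $\min_Z\mathcal D>0$. Below, $t\downarrow0$, and constants may depend on $Z$ but not on $t$.

*(b) Choice of a cell.* Cover $Z$ by Lemma 4.2 for $R_1$. The cells have diameter $O(t)$ and bounded overlap. As $Z$ is compact, $\sum_{i,j}\mu_i(Q_j\setminus Z)\le\varepsilon_t$ for some positive $\varepsilon_t\to0$. By Lemma 4.2(iii) and (i),
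$$\sum_j\Big(V_j+\varepsilon_t^{-1}\sum_i\mu_i(Q_j\setminus Z)\Big)\le C\mu_1(Z)\le C\sum_j\mu_1(Z\cap Q_j').$$
For at least one $j$, the term on the left is at most $C\mu_1(Z\cap Q'_j)$. Call this cell $Q$. In view of (5.2),
$$\mu_1(Z\cap Q')\ge V/C,\qquad\mu_i(Q\setminus Z)=o(V).\tag{5.5}$$
A star will denote evaluation at the centre of $Q$. We write $\theta_i,\Omega_i$ for the functions of Lemma 5.1 in the slice $b_i$, and $Y_i$ also for $\mathrm JR_i(y)$ at a general $y$.

Let $\Psi(y;e,e')$ be measurable in $y$ and bilinear in $(e,e')$, with $\|\Psi\|\le C\Omega_i^{1/2}\|e\|\|e'\|$. We claim that
$$\lambda_i^*\int_{R_i^{-1}(Q)}\Psi(y;e_i^*,e_i'^*)\,dy=\int_{Z\cap Q}\Psi\big(y_i(z);e_i(z),e_i'(z)\big)\,d\mu_1+o(V).\tag{5.6}$$
Indeed, by Cauchy–Schwarz and (5.2), the part over $Q\setminus Z$ is at most $C(V\mu_i(Q\setminus Z))^{1/2}=o(V)$. On $Z\cap Q$, the functions $e_i,e_i',\lambda_i$ oscillate by $o(1)$, and $\Omega_i^{1/2}$ has integral $O(V)$. The same holds for $\Psi$ linear in $e$ alone.

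Finally, take a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $Q'$ and supported in $Q$, whose gradient with respect to $\xi$ is bounded by $C$. Then
$$\partial_e(\chi\circ R_i)=t^{-1}\langle\gamma,M^TY_ie\rangle,\qquad\gamma:=(I+K)^{-1}\nabla_\xi\chi.$$
Here $\gamma$ is a bounded function of $z$, the same for the three slices.

*(c) The affine law.* The derivative of a compactly supported Lipschitz map has integral zero. For the map $t(\chi\circ R_i)\theta_i$ and a constant vector $e$, this reads
$$\int\big[\chi M^{-1}e+\langle\gamma,M^TY_ie\rangle\theta_i\big]\,dy=0.$$
Because $\|M^{-1}\|\le\|G\|\le c$, the bounds (5.2) and (5.3) allow us to use (5.6). With (5.4), we obtain
$$\int_{Z\cap Q}\big[\chi M^{-1}e_i+\langle\gamma,M^TX\rangle\theta_i\big]\,d\mu_1=o(V).$$
On $Z$ we have $\theta_0-2\theta_1+\theta_2=0$, since $y_b$ is affine in $b$. Combining the three relations with weights $1,-2,1$ gives
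$$\int_{Z\cap Q}\chi M^{-1}\tilde e\,d\mu_1=o(V).$$
By (5.5) and continuity, $M^{-1}\tilde e^*\to0$. The last inequality in (5.3) now gives
$$\int_{Z\cap Q}\langle Y_1\tilde e^*,\tilde e^*\rangle\,d\mu_1\le CV\|M^{-1}\tilde e^*\|^2=o(V).$$
Hence $\langle Y_1^*\tilde e^*,\tilde e^*\rangle\to0$.

*(d) The symmetry.* For constant $e,e'$, set $\{\alpha,\beta\}:=\partial_e\alpha\,\partial_{e'}\beta-\partial_{e'}\alpha\,\partial_e\beta$. If $\alpha,\beta$ are Lipschitz and $\alpha$ has compact support, then $\int\{\alpha,\beta\}\,dy=0$. To see this, mollify $\beta$ and integrate by parts.

Apply this to corresponding coordinates of $(\chi\circ R_i)(y-y_i^*)$ and of $R_i$, and sum over the coordinates:
$$\int\Big[\chi\big(\langle e,Y_ie'\rangle-\langle e',Y_ie\rangle\big)+\langle\gamma\wedge\theta_i,\ M^TY_ie\wedge M^TY_ie'\rangle\Big]dy=0.$$
Use (5.6) for $i=2$ and for $i=0$, and subtract:
$$\int_{Z\cap Q}\Big[\chi(\omega_2-\omega_0)+\langle\gamma\wedge(\theta_2-\theta_0),\ M^TX\wedge M^TX'\rangle\Big]d\mu_1=o(V).\tag{5.7}$$

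We now show that the second term in (5.7) is itself a bracket. On $Z\cap Q$, define $\nu(z):=-\langle x_2^*-x_0^*,p\rangle$, where $p\in E$ has first block $z$. Note that
$$x_i(p)=x_i^*+(tM\theta_i,0).\tag{5.8}$$
The monotonicity inequality $\langle x_2(p)-x_0(p'),p-p'\rangle\ge0$ thus gives
$$\nu(z)-\nu(z')\le Ct\|M^T(z-z')\|.$$
Extend $\nu$ to $\mathbb R^d$ with this Lipschitz bound, and set $\beta:=\nu\circ R_1$.

Almost everywhere, $|\partial_e\beta|\le Ct\|M^TY_1e\|$ for all $e$. So $\partial_e\beta=t\langle\sigma,M^TY_1e\rangle$ for a vector $\sigma=\sigma(y)$ of norm at most $C$. By (5.3), the function $\Psi:=\{\chi\circ R_1,\beta\}$ is admissible in (5.6).

On $R_1^{-1}(Z\cap Q)$, the function $\beta$ coincides with $-\langle x_2^*-x_0^*,R(\cdot,b_1)\rangle$. Their gradients agree almost everywhere on that set. Since $s\in\mathcal U$ is orthogonal to $x_2(p)-x_0(p)$, (5.4) and (5.8) give there
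$$\partial_{e_1}\beta=-\langle x_2^*-x_0^*,s\rangle=t\langle\theta_2-\theta_0,M^TX\rangle,$$
and likewise with primes. So $\Psi(y_1;e_1,e_1')$ is exactly the second term in (5.7). For constant $e,e'$, the integral of $\Psi$ vanishes. By (5.6), that term therefore contributes $o(V)$. Then (5.7) and (5.5) give $\omega_2^*-\omega_0^*\to0$.

Together with (c), this shows that $\mathcal D^*\to0$, contradicting $\min_Z\mathcal D>0$. □

**5.3. The main result.** We return to the general situation (1.2).

**Definition 5.4.** A point $\bar p$ with $T(\bar p)\neq\emptyset$ is *regular* if there are a subspace $\mathcal S\subset\mathcal U$ and an affine map $g\mapsto H(g)$, from $\operatorname{ri}T(\bar p)$ to the monotone linear operators on $\mathcal S$, such that for all $g,g'\in\operatorname{ri}T(\bar p)$:

(i) $R$ is differentiable at $\bar p+g$, with $\mathrm JR(\bar p+g)=(I+H(g))^{-1}P_{\mathcal S}$;

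(ii) $H(g')-H(g)$ is symmetric. □

**Theorem 5.5.** *Let $T$ be any maximal monotone operator on $\mathbb R^n$. Then $R(x)$ is regular for Lebesgue-almost every $x\in\mathbb R^n$.*

*At a regular point, either $\mathcal S=\mathcal U$ and $H(g)$ is the $\mathcal U$-Jacobian for every $g\in\operatorname{ri}T(\bar p)$, or $\mathcal S\ne\mathcal U$ and the $\mathcal U$-Jacobian exists for no such $g$.*

*Proof.* The second assertion follows from Theorem 3.2. For the first, assume initially that $T$ has bounded range.

Points of $\Sigma_0$ are regular, with $\mathcal S=\{0\}$. If $R(x)\in\Sigma_n$, the fibre is $\{x\}$. Regularity then means differentiability at $x$, which holds almost everywhere.

For $0<d<n$, discard the exceptional sets of Proposition 5.3, for all charts and all rational $b_0,b_2\in\Delta$. By Proposition 5.2, the discarded fibres fill a null set. Let $\bar p\in\Sigma_d$ be a remaining point, and choose a splitting for which $\pi$ is bijective on $\mathcal V$. Every point of $\operatorname{ri}C(\bar p)$ projects into the ball $\Delta$ of a chart with $\bar p\in E$.

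Thus $R$ is differentiable on a dense subset of $\operatorname{ri}C(\bar p)$. By Proposition 2.3, it is differentiable on all of it, and its Jacobian is continuous with constant range $\mathcal S\subset\mathcal U$. So $H$ is continuous. Within each chart, the two relations of Proposition 5.3 extend from rational pairs to all pairs. Hence $H$ is locally affine, with locally constant skew-symmetric part. Both properties hold globally because $\operatorname{ri}T(\bar p)$ is convex.

For general $T$ and large integers $m$, set $T_m:=(T^{-1}+N_{m\mathbb B})^{-1}$, where $N_{m\mathbb B}$ is the normal cone. By the sum rule [18, Corollary 12.44], $T_m$ is maximal monotone. It has bounded range, and its graph agrees with that of $T$ where $\|g\|<m$. Its resolvent therefore equals $R$ on the open set $\{x:\|x-R(x)\|<m\}$. For almost every $x$, the point $R(x)$ is regular for all $T_m$ with $m$ large. It is then regular for $T$. □

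Since $I-R$ maps null sets to null sets, it also follows that, for almost every $g\in\mathbb R^n$, all solutions of $g\in T(p)$ are regular.

**5.4. Ridges and valleys.** For the Hausdorff measure on a ridge, only the first alternative occurs. We also obtain a second-order analogue of the fast track of [13], without any smoothness assumption.

**Theorem 5.6.** *Let $T$ be maximal monotone and $0\le d\le n$. Then $\mathcal H^d$-almost every $\bar p\in\Sigma_d$ is regular with $\mathcal S=\mathcal U$, and admits a homogeneous quadratic map $w_2:\mathcal U\to\mathcal V$ such that, for all $g,g'\in\operatorname{ri}T(\bar p)$,*
$$H(g')=H(g)-\nabla^2\langle g'-g,w_2(\cdot)\rangle,\tag{5.9}$$
$$\emptyset\neq W_g(u)\subset w_2(u)+o(\|u\|^2)\mathbb B\qquad\text{as }u\to0.\tag{5.10}$$

*Proof.* The case $d=0$ is trivial. By the truncation just used, we may assume that $T$ has bounded range. Indeed, by (3.1), the valley near $0$ involves only values of $T$ close to $g$.

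Let $0<d<n$. Each $R_b$ is nonexpansive and onto, so $\mu_b$ dominates Lebesgue measure. The Lipschitz map $z\mapsto p$ takes Lebesgue-null sets to $\mathcal H^d$-null sets. The sets discarded in the proof of Theorem 5.5 are therefore $\mathcal H^d$-null.

Fix $b\in\Delta$ in each chart. By the area formula, $\mathrm JR_b(y_b(z))$ is invertible for Lebesgue-almost every $z\in E$. Then $\dim\mathcal S\ge d$, so $\mathcal S=\mathcal U$. For $d=n$, the same argument applies directly to $R$, and $w_2=0$.

By Definition 5.4, (5.9) determines a unique $w_2$. To prove (5.10), we may assume that $\bar p$ is a density point of $E\subset\mathbb R^d$ for every chart containing it. Fix $g$, and a chart with $\bar p\in E$ and $\pi(\bar p+g)\in\Delta$. Translate so that $\bar p=g=0$.

Since $x_b(p)$ is affine in $b$ and continuous in $p$, there is $\varrho>0$ with the following property. For all $p\in E$ near $0$ and all $\gamma\in2\varrho\mathbb B\cap\mathcal V$, the set $T(p)$ has an element with $\mathcal V$-component $\gamma$. Also, $T(p)$ has an element tending to $0$ as $E\ni p\to0$, so (3.4) gives $p_{\mathcal V}=o(\|p\|)$. By density, every small $u\in\mathcal U$ is therefore within $o(\|u\|)$ of a point of $E$.

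Fix an integer $N$ and $\gamma\in\varrho\mathbb B\cap\mathcal V$. For $w\in W_0(u)$, set $p_0:=0$ and $p_N:=u+w$. For $0<l<N$, choose $p_l\in E$ with $(p_l)_{\mathcal U}=\frac lNu+o(\|u\|)$. Write monotonicity between an element of $T(p_{l-1})$ with $\mathcal V$-component $\gamma$ and an element of $T(p_l)$ with $\mathcal V$-component $0$. By (3.1),
$$\langle\gamma,p_l-p_{l-1}\rangle\le-\Big\langle\tfrac{l-1}NH(\gamma)u-\tfrac lNH(0)u,\ \tfrac1Nu\Big\rangle+o(\|u\|^2).$$
Summing over $l$ and using (5.9), we obtain
$$\langle\gamma,w-w_2(u)\rangle\le\frac{\|H(\gamma)\|+\|H(0)\|}{2N}\|u\|^2+o(\|u\|^2).$$
Take for $\gamma$ the vectors of an orthonormal basis of $\mathcal V$, multiplied by $\pm\varrho$. Letting $u\to0$ and then $N\to\infty$ proves (5.10). □

## 6. Examples

**6.1. An exceptional fibre.** Let $\mathsf J$ be the rotation of $\mathbb R^2$ by a right angle, and let $k$ be smooth on $[-\frac12,\frac12]$ with $|k'|\le1$. On $\mathbb R^2\times[-\frac12,\frac12]$, consider the map
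$$(u,b)\mapsto\big(u+k(b)\mathsf Ju,\ b\|u\|^2\big).$$
It is monotone, because the quadratic form of its Jacobian at $(h,\beta)$ is
$$\|h\|^2+\beta\langle k'(b)\mathsf Ju+2bu,h\rangle+\beta^2\|u\|^2\ge0.$$
Add the normal cone of the domain, and exchange the last coordinate of the argument with that of the value. This produces a maximal monotone operator $T$ on $\mathbb R^3$, with $T(0)=\{0\}\times[-\frac12,\frac12]$. For $g=(0,b)$ and $|b|<\frac12$,
$$H(g)=I+k(b)\mathsf J,\qquad W_g(u)=\{b\|u\|^2\}.$$

With $k(b)=b^2$, all these $\mathcal U$-Jacobians exist, but the affine law, the symmetry and (5.10) all fail. So the exceptional sets cannot be removed. With $k(b)=b$, we see that the symmetry does not follow from the affine law.

**6.2. The second alternative.** Let $\phi$ be the Cantor function, extended by constants, and let
$$T(p):=\{p_1\}\times\{\phi(p_2)\}\times\partial|\cdot|(p_3).$$
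The map $(I+\phi)^{-1}$ sends a set $S$ of measure $1$ onto the Cantor set, so its derivative vanishes almost everywhere on $S$. For almost every $x\in\mathbb R\times S\times(-1,1)$, we therefore have $\dim\mathcal U=2$ and $\dim\mathcal S=1$. Thus $\mathcal S$ cannot be replaced by $\mathcal U$ in Theorem 5.5.

Moreover, $R$ is not differentiable at the endpoints of these fibres. So the relative interior is needed too.

## 7. Conclusion

In smooth constrained problems, the multiplier enters the linearization through the Hessians of the constraints. We have shown that, outside a negligible set, this form is forced by monotonicity alone.

- Formula (1.1) extends to maximal monotone operators. At relative interior points, a rank condition decides exactly when the $\mathcal U$-Jacobian exists.
- For almost every $x$, the resolvent is differentiable on the whole relative interior of the fibre through $x$. The operator $H(g)$ is affine there, with constant skew-symmetric part.
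- At almost every point of each ridge, $H(g)$ is the $\mathcal U$-Jacobian. Its variation is given by the curvature of a valley which is common, to second order, to all relative interior $g$.
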